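\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Exact Threshold for Strong Consistency of Regularised Least-Squares Regression with Infinite-Dimensional Output Space}
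\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which regularisation parameters make vector-valued reproducing kernel Hilbert space (RKHS) regression universally consistent. The output lies in a separable Hilbert space and has a finite second moment. The operator-valued kernel need be neither compact nor bounded. Over the problems in which the norm of the kernel diagonal lies in $L^p$, $1\le p\le\infty$, consistency in probability and almost sure consistency are both equivalent to $\lambda_n\to0$ and $\liminf n^{1-1/p}\lambda_n>0$. The almost sure convergence holds for all such sequences at once, so the parameter may be chosen from the data.
\end{abstract}

\section{Introduction}\label{Sintro}
Operator-valued kernels allow kernel ridge regression to be carried out with outputs in a Hilbert space \cite{micchelli,carmeli}. Park and Muandet \cite[Theorem 3.4]{park} proved that this method is universally consistent. If the kernel $K$ is bounded, its RKHS is dense and the output has a finite second moment, then the excess risk tends to 0 in probability whenever $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Other results for infinite-dimensional outputs impose a trace condition on the kernel \cite{caponnetto}, bounded outputs \cite{audiffren}, or a product kernel together with smoothness and tail conditions \cite{li,mms}. For real outputs and bounded kernels, leave-one-out arguments give convergence of the expected risk when $n\lambda_n\to\infty$ \cite{zhang} and, under a bounded conditional variance, bounds in expectation down to $\lambda_n\asymp1/n$ \cite{mourtada}. Unbounded kernels with a finite moment are named in \cite{mmmg} as a direction for further work.

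In this report, we strengthen the theorem of \cite{park} to a necessary and sufficient condition. Suppose that $\|K(X_n,X_n)\|_{\rm op}=\mathcal{O}(b_n)$ almost surely, for a sequence $(b_n)$ satisfying a mild growth condition. We show that the excess risk tends to 0 \emph{almost surely}, simultaneously for all sequences with
\[\lambda_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}n\lambda_n/b_n>0,\]
and that every other deterministic sequence fails, even in probability, on some problem of this kind. Under the hypotheses of \cite{park} we can take $b_n=1$, so that $\lambda_n\gg n^{-1/2}$ is replaced by $\lambda_n\gtrsim n^{-1}$. If the kernel diagonal only has a $p$-th moment, the threshold is $n^{-1+1/p}$. We know of no earlier work that obtains almost sure convergence near this threshold for general operator-valued kernels, or that identifies the threshold for unbounded kernels. We assume no smoothness of the regression function, and accordingly give no rates.

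\section{Notations, Background and Problem Set-Up}\label{Snotations}
Let $\cX$ be a measurable space and $\cY$ a real separable Hilbert space. Let $Z=(X,Y)$ be a random element of $\cX\times\cY$ with distribution $P_{XY}$, and let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of it. We write $[n]=\{1,\dots,n\}$, and identify a scalar with the corresponding multiple of the identity operator. Our only condition on the output is the following.
\begin{assumption}\label{Avariance}
$\E\|Y\|^2<\infty$.
\end{assumption}
The regression function $f^*$ is defined by $f^*(X)=\E[Y\mid X]$. It will be convenient to work in the Bochner space $\bL=L^2(\cX\times\cY,P_{XY};\cY)$, which contains both the subspace $L^2(\cX,P_X;\cY)$ and the function $Y$. Its norm is denoted by $\|\cdot\|_2$. Norms without a subscript are those of $\cY$ or of the RKHS, and $\|\cdot\|_{L^q}$ is the $q$-th moment norm of a real random variable.

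\subsection{Vector-Valued Reproducing Kernel Hilbert Spaces}
Fix a separable RKHS $\cH$ of measurable functions $\cX\to\cY$, with kernel $K$. The operator $K_x=K(\cdot,x):\cY\to\cH$ satisfies $K_x^*f=f(x)$, and we put
\[\kappa(x)=\|K(x,x)\|_{\rm op}=\|K_x\|_{\rm op}^2.\]
Separability makes $\kappa$ measurable. In place of boundedness of the kernel, we assume the following.
\begin{assumption}\label{Akernel}
The sequence $(b_n)$ is positive and non-decreasing, $b_n/n^\alpha$ is non-increasing for some $\alpha\in(0,1)$, and for some $D>0$,
\begin{equation}\label{Etail}
\sum_{n\ge1}P\left(\kappa(X)>Db_n\right)<\infty.
\end{equation}
\end{assumption}
By the Borel--Cantelli lemmas, \eqref{Etail} holds for some $D$ exactly when $\kappa(X_n)=\mathcal{O}(b_n)$ almost surely. For $b_n=1$ this says that $\kappa(X)$ is essentially bounded, for $b_n=n^{1/p}$ that $\E[\kappa(X)^p]<\infty$, and for $b_n=2+\log n$ that $\kappa(X)$ has an exponential moment.
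\begin{lemma}\label{Lpi}
Under Assumption \ref{Akernel}, let $\beta_k=Db_{2^k}$ and $\pi_k=2^k\beta_k^{-1}\E[\kappa(X)\one_{\kappa(X)>\beta_k}]$. Then $\sum_k\pi_k<\infty$. In particular, $\E[\kappa(X)]<\infty$.
\end{lemma}
\begin{proof}
The numbers $t_l=2^lP(\kappa(X)>\beta_l)$ are summable, by \eqref{Etail} and Cauchy condensation. Almost surely on $\{\kappa(X)>\beta_k\}$, there is an $l\ge k$ with $\beta_l<\kappa(X)\le\beta_{l+1}\le2^{\alpha(l+1-k)}\beta_k$. Hence $\pi_k\le2\sum_{l\ge k}2^{-(1-\alpha)(l-k)}t_l$, which is summable in $k$.
\end{proof}
The inclusion $\iota:\cH\to\bL$ is therefore bounded, with adjoint $\iota^*v=\E[K_Xv(Z)]$. We write $\Sigma=\iota^*\iota$ and $T=\iota\iota^*$, and for $f\in\cH$ we abbreviate $\|\iota f\|_2=\|\Sigma^{1/2}f\|$ to $\|f\|_2$.

Even for a bounded kernel, the empirical operator $\frac1n\sum_{i\le n}K_{X_i}K_{X_i}^*$ need not approach $\Sigma$ in operator norm. For example, let $X$ be an infinite sequence of independent fair bits, let $\cH=\cY=\ell^2$, and let $f(x)=(x_lf_l)_{l\ge1}$. Then $\Sigma=\frac12\Id$, whereas the empirical operator almost surely has a non-trivial null space for every $n$. So concentration of covariance operators is not available to us.

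\subsection{Regularised Least-Squares Regression}
The risk $R(f)=\E\|f(X)-Y\|^2$ satisfies $R(f)-R(f^*)=\|f-f^*\|_2^2$. For $\lambda>0$, the minimiser over $\cH$ of $\frac1n\sum_{i\le n}\|f(X_i)-Y_i\|^2+\lambda\|f\|^2$ is
\[\hat f_{n,\lambda}=\Big(n\lambda+\sum_{i\le n}K_{X_i}K_{X_i}^*\Big)^{-1}\sum_{i\le n}K_{X_i}Y_i,\]
and for $v\in\bL$, the minimiser of $\|\iota f-v\|_2^2+\lambda\|f\|^2$ is $f_\lambda[v]=\iota^*(T+\lambda)^{-1}v$; see \cite[Lemmas 2.3 and 2.4]{park}. We set $f_\lambda=f_\lambda[Y]=f_\lambda[f^*]$. Since $\iota f_\lambda[v]=T(T+\lambda)^{-1}v$, the spectral theorem gives
\begin{equation}\label{Epopulation}
\begin{gathered}
\|f_\lambda[v]\|_2\le\|v\|_2,\qquad\|f_\lambda[v]-f_{\lambda'}[v]\|_2\le|\log(\lambda/\lambda')|\,\|v\|_2,\\
\lambda\|f_\lambda[v]\|^2=\langle v,\lambda T(T+\lambda)^{-2}v\rangle_2.
\end{gathered}
\end{equation}

\subsection{Moment Inequalities}
We use two standard facts. The first is Rosenthal's inequality \cite{rosenthal}: for i.i.d.\ non-negative $S_1,\dots,S_m$ and an absolute constant $C$,
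\begin{equation}\label{Erosenthal}
\E\Big[\Big(\sum_{i\le m}S_i\Big)^4\Big]\le C\left(m\E[S_1^4]+(m\E[S_1])^4\right).
\end{equation}
The second concerns bounded vectors.
\begin{lemma}\label{Lsums}
Let $\chi_1,\dots,\chi_m$ be i.i.d.\ in a separable Hilbert space, with $\|\chi_1\|\le\sigma$ almost surely and $m\E\|\chi_1\|^2\le\sigma^2$. There is an absolute constant $C$ such that, for all $q\ge1$:
\begin{enumerate}[(i)]
\item $\sum_i\|\chi_i\|^2$ has $L^q$-norm at most $Cq\sigma^2$;
\item if also $m\|\E\chi_1\|\le\sigma$, then $\|\sum_i\chi_i\|^2$ has $L^q$-norm at most $Cq^2\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e^t\le1+2t$ on $[0,1]$, we have $\E\exp(\sum_i\|\chi_i\|^2/\sigma^2)\le e^2$, which gives (i). By symmetrisation and the Khintchine--Kahane inequality \cite[Chapters 4 and 6]{ledoux}, the $L^q$-norm of $\|\sum_i(\chi_i-\E\chi_i)\|^2$ is at most $Cq$ times that of $\sum_i\|\chi_i\|^2$. This gives (ii).
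\end{proof}

\section{Strong Universal Consistency}\label{Sconsistency}
Assumptions \ref{Avariance} and \ref{Akernel} are in force until the end of Section \ref{SSmain}. As in \cite{park}, we start from
\[\|\hat f_{n,\lambda}-f^*\|_2\le\|\hat f_{n,\lambda}-f_\lambda\|_2+\|f_\lambda-f^*\|_2.\]
Proposition \ref{Papprox} treats the second term and Proposition \ref{Pestimation} the first. They are combined in Theorem \ref{Tmain}, whose converse is proved in Section \ref{SSnecessity}.
\begin{proposition}[Approximation Error]\label{Papprox}
As $\lambda\to0$, $\iota f_\lambda$ converges in $\bL$ to the projection of $f^*$ onto the closure of $\iota\cH$.
\end{proposition}
\begin{proof}
The operators $T(T+\lambda)^{-1}$ converge strongly to the projection onto $(\ker T)^\perp=\overline{\iota\cH}$.
\end{proof}
For the estimation error, we divide the pairs $(n,n\lambda)$ into dyadic blocks and apply the Borel--Cantelli lemma to the blocks. Section \ref{SSmaximal} reduces the supremum over a block to a single pair. Section \ref{SSgaps} shows that a large error at a single pair is very unlikely if a certain residual has little spectral mass near $\lambda$, and that few blocks lack this property.

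\subsection{Blocks \& Truncation}
Fix $c>0$ and $\delta\in(0,1)$, and put $M=D/c$. A \emph{block} is a pair $Q=(k,j)$ of integers $k\ge2$, $j\ge0$, with the associated quantities
\[N=2^k,\qquad\beta=Db_N,\qquad\rho_Q=c2^jb_N,\]
subject to $\rho_Q\le4N^2$. Thus $\beta=2^{-j}M\rho_Q$, and there are $\mathcal{O}(k)$ blocks for each $k$. For $\rho\in[\rho_Q,2\rho_Q]$, we write $(n,\rho)\in Q$ if $N<n\le2N$, and $(n,\rho)\in Q^+$ if $N/2\le n\le2N$. The variable $\rho$ plays the role of $n\lambda$. Constants $C$, including those implied by $\lesssim$, depend only on $P_{XY}$, $K$, $(b_n)$, $D$, $c$ and $\delta$.

Within a block, we truncate the kernel by setting
\[\Psi_x=K_x\one_{\kappa(x)\le\beta},\qquad A_x=\Psi_x\Psi_x^*,\qquad\bar\Sigma f=\E[A_Xf].\]
A subscript $i$ on a function of $X$ or $Z$ means evaluation at $Z_i$. By the definition of $\pi_k$,
\begin{equation}\label{Etruncation}
0\le\Sigma-\bar\Sigma\le\frac{\pi_k\beta}{N},\qquad\text{so that}\qquad\|w\|_2^2\le\int\|\Psi_x^*w\|^2dP_X(x)+\frac{C\rho_Q}{N}\|w\|^2\quad(w\in\cH).
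\end{equation}

To obtain bounds that are uniform in $\rho$, we complexify all spaces and let $z$ range over the disc $\mathbb{D}=\{|z-\frac32\rho_Q|\le\rho_Q\}$. For a finite set $I$ of indices, put
\[V_I=z+\sum_{i\in I}A_i,\qquad\|w\|_I^2=\rho_Q\|w\|^2+\sum_{i\in I}\|\Psi_i^*w\|^2.\]
For every $x$ we have $\|\Psi_x^*w\|\le\sqrt M\|w\|_I$, so adding one index to $I$ changes this norm by a bounded factor. Moreover, $\mathrm{Re}\langle V_Iw,w\rangle\ge\frac12\|w\|_I^2$. By the Cauchy--Schwarz inequality, it follows for any finite index set $J$ that
\begin{equation}\label{Ebasic}
V_Iw=\sum_{i\in I}\Psi_it_i+\sum_{l\in J}\Psi_lt_l'+\sqrt{\rho_Q}\,w'\quad\implies\quad\|w\|_I\lesssim\Big(\sum_{i\in I}\|t_i\|^2\Big)^{1/2}+\sum_{l\in J}\|t'_l\|+\|w'\|.
\end{equation}

\subsection{Leave-Many-Out Moments \& a Maximal Inequality}\label{SSmaximal}
Let $s:\cX\times\cY\to\cY$ and $\chi:\cX\times\cY\to\cH$ be measurable and essentially bounded, and let $\zeta=\Psi_Xs+\sqrt{\rho_Q}\,\chi$. Define
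\begin{gather*}
u_I=V_I^{-1}\sum_{i\in I}\zeta_i,\qquad d_{I,i}=u_{I\setminus\{i\}}-u_I,\qquad g_I=\sum_{i\in I}d_{I,i},\\
\Lambda_n(z)=\|u_{[n]}\|_2^2+\|g_{[n]}\|_2^2+\sum_{i\le n}\|d_{[n],i}\|_2^2,\qquad\cE(I)=\sum_{i\in I}\left(\|s_i\|^2+\|\chi_i\|^2\right)+\Big\|\sum_{i\in I}\chi_i\Big\|^2.
\end{gather*}
The next lemma extends the leave-one-out method \cite{bousquet,zhang,mourtada} from the mean to all moments.
\begin{lemma}\label{Lmoments}
For $N/2\le n\le2N$, $z\in\mathbb{D}$ and all integers $q\ge1$,
\[\|\Lambda_n(z)\|_{L^q}\lesssim\frac{q^4}{N}\left\|\cE([n+q])\right\|_{L^q}.\]
\end{lemma}
\begin{proof}
\emph{Step 1: empirical norms.} Fix $I$ and drop it from $u_I,d_{I,i},g_I$. We have
\begin{equation}\label{Eequations}
V_{I\setminus\{i\}}d_i=A_iu-\zeta_i,\qquad V_Ig=\sum_{i\in I}A_id_i-zu,
\end{equation}
where the second identity follows by adding $A_id_i$ to the first and summing over $i$. By \eqref{Ebasic},
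\[\|u\|_I^2\lesssim\cE(I),\qquad\|d_i\|_I\lesssim\|\Psi_i^*u\|+\|s_i\|+\|\chi_i\|,\qquad\|g\|_I^2\lesssim\|u\|_I^2+\sum_{i\in I}\|d_i\|_I^2.\]
Consequently,
\begin{equation}\label{Eenergy}
\|u\|_I^2+\|g\|_I^2+\sum_{i\in I}\|d_i\|_I^2\lesssim\cE(I).
\end{equation}
For $x\in\cX$ and $l\in I$, put
\[\ell(I,x)=\Big(\|\Psi_x^*u\|^2+\|\Psi_x^*g\|^2+\sum_{i\in I}\|\Psi_x^*d_i\|^2\Big)^{1/2},\qquad a_l(I)=\ell(I,X_l)+\|s_l\|+\|\chi_l\|.\]
Then \eqref{Eenergy} implies $\sum_{l\in I}a_l(I)^2\lesssim\cE(I)$.

\emph{Step 2: removing several points.} Let $J\subseteq I$ and $\bar a=\sum_{l\in J}a_l(I)$, and use primes for the objects belonging to $I'=I\setminus J$. The definition of $u$ and \eqref{Eequations} give
\begin{align*}
V_{I'}(u'-u)&=\sum_{l\in J}(A_lu-\zeta_l),\\
V_{I'\setminus\{i\}}(d_i'-d_i)&=A_i(u'-u)+\sum_{l\in J}A_ld_i\qquad(i\in I'),\\
V_{I'}(g'-g)&=\sum_{i\in I'}A_i(d_i'-d_i)+\sum_{l\in J}A_l(g-d_l)-z(u'-u).
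\end{align*}
We apply \eqref{Ebasic} to these in turn. The first gives $\|u'-u\|_{I'}\lesssim\bar a$. The second gives $\|d_i'-d_i\|_{I'}\lesssim\|\Psi_i^*(u'-u)\|+\sum_{l\in J}\|\Psi_l^*d_i\|$, whence $\sum_{i\in I'}\|d_i'-d_i\|_{I'}^2\lesssim\bar a^2$ by Minkowski's inequality. The third then gives $\|g'-g\|_{I'}\lesssim\bar a$. So $\ell(I',x)\le\ell(I,x)+C\bar a$ for every $x$, and in particular,
\begin{equation}\label{Estability}
\max_{l\in J}\ell(I\setminus J,X_l)\lesssim|J|\max_{l\in J}a_l(I).
\end{equation}

\emph{Step 3: greedy ordering.} Now let $I=[n+q]$. By independence and exchangeability,
\begin{equation}\label{Eexchange}
\E\Big[\Big(\int\ell([n],x)^2dP_X(x)\Big)^q\Big]=\binom{n+q}{q}^{-1}\E\Big[\sum_{J\subseteq I,\,|J|=q}\ \prod_{l\in J}\ell(I\setminus J,X_l)^2\Big].
\end{equation}
For a given sample, order each $J$ as $l_1,\dots,l_q$, where $l_m$ maximises $a_l(I_m)$ over $l\in J\cap I_m$, and $I_m=I\setminus\{l_1,\dots,l_{m-1}\}$. Applying \eqref{Estability} to $I_m$ and $J\cap I_m$ gives $\ell(I\setminus J,X_{l_m})\lesssim q\,a_{l_m}(I_m)$. The sum in \eqref{Eexchange} is therefore at most
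\[(Cq^2)^q\sum_{l_1\in I_1}a_{l_1}(I_1)^2\sum_{l_2\in I_2}a_{l_2}(I_2)^2\cdots\sum_{l_q\in I_q}a_{l_q}(I_q)^2,\]
where we now sum over all ordered tuples of distinct indices. Each $I_m$ omits fewer than $q$ indices, so $\cE(I_m)\lesssim q\cE(I)$. Summing from the inside out with Step 1 bounds the display by $(Cq^3\cE(I))^q$. Since $\binom{n+q}{q}\ge(n/q)^q$, the integral in \eqref{Eexchange} satisfies the asserted moment bound. By \eqref{Etruncation} and \eqref{Eenergy}, $\Lambda_n(z)$ exceeds this integral by at most $C\cE([n])/N\lesssim q\cE(I)/N$.
\end{proof}

For a bounded $v\in\bL$, define the truncated estimator and its error by
\[\bar f_{n,\rho}[v]=\Big(\rho+\sum_{i\le n}A_i\Big)^{-1}\sum_{i\le n}\Psi_iv_i,\qquad\Delta_{n,\rho}[v]=\left\|\bar f_{n,\rho}[v]-f_{\rho/n}[v]\right\|_2.\]
Thus $\bar f_{n,\rho}[v]$ is $u_{[n]}$ for $\zeta=\Psi_Xv$ and $z=\rho$. For this $\zeta$, let $\bar\Lambda_q[v]$ be the supremum of $\|\Lambda_n(z)\|_{L^q}$ over $N/2\le n\le2N$ and $z\in\mathbb{D}$. We now show that a large error tends to persist when observations are deleted, by a stopping time argument in the spirit of Aldous \cite{aldous}.
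\begin{lemma}\label{Lmaximal}
There is a constant $\theta_0>0$ such that, for all bounded $v$ with $\|v\|_2\le\|Y\|_2$, all $\theta\in(0,\theta_0]$ and all $q\ge1$,
\[P\Big(\sup_{(n,\rho)\in Q}\Delta_{n,\rho}[v]>4\delta\Big)\lesssim\frac1{\theta^2}\sup_{(n,\rho)\in Q^+}P\left(\Delta_{n,\rho}[v]>\delta\right)+\frac1\theta\left(C\theta\bar\Lambda_q[v]\right)^q.\]
\end{lemma}
\begin{proof}
Give the circle $\partial\mathbb{D}$ its uniform probability measure. Let $F_n$ be the function $z\mapsto\iota u_{[n]}$, regarded as an element of the Hilbert space $\mathbb{F}=L^2(\partial\mathbb{D};\bL)$, and let $\Lambda_n^\circ$ be the average of $\Lambda_n(z)$ over the circle. Then $\|\Lambda_n^\circ\|_{L^q}\le\bar\Lambda_q[v]$. Write $\Delta_n^*$ for the supremum of $\Delta_{n,\rho}=\Delta_{n,\rho}[v]$ over $\rho\in[\rho_Q,2\rho_Q]$. This interval is at distance $\rho_Q/2$ from the circle, and $F_n$ is holomorphic on $\mathrm{Re}\,z>0$. So Cauchy's formula and \eqref{Epopulation} give a constant $C_1$ such that, within $Q^+$,
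\begin{align}
|\Delta_n^*-\Delta_m^*|&\le C_1\left(\|F_n-F_m\|_{\mathbb{F}}+|n-m|/N\right),\label{Elipn}\\
|\Delta_{n,\rho}-\Delta_{n,\rho'}|&\le C_1\big(\sqrt{\Lambda_n^\circ}+1\big)|\rho-\rho'|/\rho_Q.\label{Eliprho}
\end{align}
Choose $\epsilon>0$ and $\theta_0\in(0,\frac12]$ with $C_1(4\sqrt\epsilon+\theta_0)\le\delta$.

Let $\cG_n$ be the $\sigma$-algebra of events of the sequence $(Z_i)$ that are invariant under permutations of its first $n$ terms. These $\sigma$-algebras increase as $n$ decreases, and $F_n,\Lambda_n^\circ,\Delta_n^*$ are $\cG_n$-measurable. Conditioning on $\cG_n$ averages over the permutations, so
\[\left\|\E[F_{n-1}-F_n\mid\cG_n]\right\|_{\mathbb{F}}\le\frac{\sqrt{\Lambda_n^\circ}}{n},\qquad\E\left[\|F_{n-1}-F_n\|_{\mathbb{F}}^2\mid\cG_n\right]\le\frac{\Lambda_n^\circ}{n}.\]
Let $\tau$ be the largest $n\in(N,2N]$ with $\Delta_n^*>4\delta$, if there is one. Then $\{\tau=t\}\in\cG_t$. Fix $t\in(N,2N]$ and let $t'=t-\lfloor\theta N\rfloor$. For $t'<n\le t$, call the increment $F_{n-1}-F_n$ \emph{retained} if $\sum_{m=n}^t\Lambda_m^\circ\le\epsilon N$, an event in $\cG_n$. The norms of the conditional means of the retained increments sum to at most $2\sqrt\epsilon$, by the Cauchy--Schwarz inequality. Their conditional second moments sum to at most $2\epsilon$. Apply Doob's inequality to the martingale formed, in reverse time, by the centred retained increments. It shows that, with probability at least $\frac12$ given $\cG_t$, all partial sums of the retained increments have norm at most $4\sqrt\epsilon$.

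Suppose this happens and $\tau=t$. If all increments are retained, then \eqref{Elipn} gives $\Delta_m^*>2\delta$ for all $m\in[t',t]$, and there are at least $\theta N$ such $m$. If not, then $\sum_{t'<m\le t}\Lambda_m^\circ>\epsilon N$, and Jensen's inequality gives $\sum_{t'<m\le t}(\theta\Lambda_m^\circ/\epsilon)^q\ge\theta N$. In both cases,
\[\Theta:=\sum_{N/2\le m\le2N}\left(\one_{\Delta_m^*>2\delta}+(\theta\Lambda_m^\circ/\epsilon)^q\right)\ge\theta N.\]
Summing over $t$, the probability that $\tau$ exists is at most $2P(\Theta\ge\theta N)\le2\E[\Theta]/(\theta N)$.

Finally, take a $\theta\rho_Q$-net of $[\rho_Q,2\rho_Q]$ with at most $2/\theta$ points. If $\Delta_m^*>2\delta$ and $\theta\Lambda_m^\circ\le\epsilon$, then \eqref{Eliprho} gives $\Delta_{m,\rho}>\delta$ at a point of the net. Hence
\[P(\Delta_m^*>2\delta)\le\frac2\theta\sup_\rho P(\Delta_{m,\rho}>\delta)+\E\left[(\theta\Lambda_m^\circ/\epsilon)^q\right],\]
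and substituting this into $\E[\Theta]$ completes the proof.
\end{proof}

\subsection{Spectral Gaps}\label{SSgaps}
At the threshold, an observation has non-negligible influence on its own fitted value. We therefore compare the estimator with a corrected version of $f_\lambda$, as is done with deterministic equivalents in high-dimensional ridge regression \cite{cheng}. Given a block $Q$, a pair $(n,\rho)\in Q^+$ and $\eta\in(0,1]$, define
\[\lambda=\frac\rho n,\qquad\Gamma=e^{1/\eta},\qquad\Pi=\one_{(\lambda/\Gamma,\,\lambda\Gamma]}(\Sigma),\qquad W=(\rho+n\Sigma)^{-1}(\Id-\Pi),\qquad y=Y\one_{\|Y\|^2\le\eta N}.\]
Let $B$ be the operator on $\bL$ of pointwise multiplication by $\Psi_X^*W\Psi_X$, so that $0\le B\le M$. Define the residual $r\in\bL$ and the corrected solution $h\in\cH$ by
\[r=(\Id+B+T/\lambda)^{-1}y,\qquad h=\iota^*r/\lambda.\]
Neither depends on the sample, and
\begin{equation}\label{Ecorrected}
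\|r\|_2\le\|Y\|_2,\qquad y-\iota h=r+Br,\qquad h=f_\lambda[y-Br].
\end{equation}
\begin{lemma}\label{Lthin}
Let $\cV\subseteq\bL$ be the set of all $r$ and $y-Br$ obtained as $Q$, $(n,\rho)$ and $\eta$ vary.
\begin{enumerate}[(i)]
\item For $\epsilon\in(0,1]$, the set $\cV$ has an $\epsilon$-net of size at most $\exp(C\log^2(2/\epsilon))$.
\item As $k\to\infty$, $\|h-f_\lambda[y]\|_2\to0$ uniformly in $j$, $(n,\rho)$ and $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use the terminology of Appendix \ref{Scovering}. Define a contraction $\Phi:\bL\to L^2(P_{XY};\cH)$ by $\Phi v=\kappa(X)^{-1/2}K_Xv$, with value 0 where $\kappa(X)=0$. Let operators on $\cH$ act pointwise on $L^2(P_{XY};\cH)$, and put $H_\lambda=\lambda(\Sigma+\lambda)^{-1}$. Since $\beta\le M\rho$,
\begin{equation}\label{Efactor}
B=M\,\Phi^*\min\Big\{1,\frac{\kappa}{M\rho}\Big\}\one_{\kappa\le\beta}\,H_\lambda\left(\one_{[0,\lambda/\Gamma]}(\Sigma)+\one_{(\lambda\Gamma,\infty)}(\Sigma)\right)\Phi.
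\end{equation}
The two scalar multipliers, $H_\lambda$ and the two spectral projections each range over a chain. So the operators $B$ form a tame family by Lemma \ref{Ltame}(i). The operators $G=(\Id+T/\lambda)^{-1/2}$ also form a chain, as do the truncations that take $Y$ to $y$. Since $r=G(\Id+GBG)^{-1}Gy$, Lemma \ref{Ltame} shows that $\cV$ is thin, which is the claim.

(ii) By \eqref{Epopulation} and \eqref{Ecorrected}, $\|h-f_\lambda[y]\|_2\le\|Br\|_2$. As $\cV$ is totally bounded and $\|B\|_{\rm op}\le M$, it suffices to show that $\|Bv\|_2\to0$ uniformly for each fixed $v\in\bL$. By \eqref{Efactor},
\[\|Bv\|_2^2\le M\langle Bv,v\rangle_2\le M\,\E\left[\min\{M,\kappa(X)/\rho\}\langle H_\lambda\Phi v,\Phi v\rangle\right].\]
If $\rho\ge\sqrt N$, the expectation is at most $\E[\min\{M,\kappa(X)/\sqrt N\}\|v\|^2]$, which tends to 0. Otherwise $\lambda\le2/\sqrt N$, and it is at most $M\E\langle H_{2/\sqrt N}\Phi v,\Phi v\rangle$, which tends to $M\E\|\one_{\{0\}}(\Sigma)\Phi v\|^2$. This limit is 0, because the members of a countable orthonormal basis of $\ker\Sigma$ all vanish at $X$ almost surely.
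\end{proof}

With $N=2^k$ as before, put
\[\omega_k=\pi_k+N^{-1/2}\E\left[\|Y\|^3\one_{\|Y\|^2\le N}\right]+NP(\|Y\|^2>N).\]
Summing geometric series under the expectation and using Lemma \ref{Lpi}, we find $\sum_k\omega_k<\infty$.
\begin{definition}
A block $Q$ is \emph{$\eta$-good} if, for all $(n,\rho)\in Q^+$,
\[\text{(a) }\E\|\Pi\Psi_Xr\|^2\le\eta\rho,\qquad\text{(b) }2^{-j}\lambda\|h\|^2\le\eta,\qquad\text{(c) }2^{-j}\omega_k\le\eta^4,\qquad\text{(d) }N\ge\eta^{-2}.\]
\end{definition}
The next proof is a pigeonhole argument over scales, of the kind used for regularity lemmas \cite{tao}.
\begin{lemma}\label{Lcount}
For each $\eta\in(0,1]$, at most $\exp(C\log^2(2/\eta))$ blocks are not $\eta$-good.
\end{lemma}
\begin{proof}
Condition (c) fails for $\mathcal{O}(\eta^{-4})$ blocks, since $\sum_{k,j}2^{-j}\omega_k<\infty$, and (d) fails for $\mathcal{O}(\log^2(2/\eta))$ blocks. For the other two conditions, let $\lambda_Q=\rho_Q/N$, so that $\lambda\in[\lambda_Q/2,4\lambda_Q]$ on $Q^+$. Define a seminorm on $\bL$ by
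\[\cN_Q(v)^2=2^{-j}\left(\E\left\|\one_{[\lambda_Q/(2\Gamma),\,4\lambda_Q\Gamma]}(\Sigma)\Phi v\right\|^2+\langle v,\lambda_QT(T+\lambda_Q)^{-2}v\rangle_2\right)\le2\|v\|_2^2.\]
For fixed $j$, the number $\lambda_Q$ is divided by at least $2^{1-\alpha}$ when $k$ increases by one. So each $\gamma\ge0$ lies in $\mathcal{O}(1/\eta)$ of the spectral windows above, and $\sum_k\lambda_Q\gamma/(\gamma+\lambda_Q)^2\lesssim1$. Summing over $j$ as well,
\begin{equation}\label{Epigeonhole}
\sum_Q\cN_Q(v)^2\lesssim\|v\|_2^2/\eta.
\end{equation}
On the other hand, $\beta\le2^{-j}M\rho$, \eqref{Epopulation} and \eqref{Ecorrected} give
\[\rho^{-1}\E\|\Pi\Psi_Xr\|^2\le M\cN_Q(r)^2,\qquad2^{-j}\lambda\|h\|^2\lesssim\cN_Q(y-Br)^2.\]
Hence there is a constant $c_1\in(0,1]$ such that, if (a) or (b) fails, then $\cN_Q(v)\ge3c_1\sqrt\eta$ for some $v\in\cV$. In that case $\cN_Q(v')\ge c_1\sqrt\eta$ for some $v'$ in a fixed $c_1\sqrt\eta$-net of $\cV$. By \eqref{Epigeonhole}, each $v'$ accounts for $\mathcal{O}(\eta^{-2})$ blocks, and Lemma \ref{Lthin}(i) bounds the size of the net.
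\end{proof}

\begin{lemma}\label{Lfixed}
If $Q$ is $\eta$-good, $(n,\rho)\in Q^+$ and $q\in[N]$, then
\[P\left(\|\bar f_{n,\rho}[y]-h\|_2>\delta/2\right)\le(Cq^6\eta)^q+Ce^{-1/\eta}.\]
\end{lemma}
\begin{proof}
Take $z=\rho$ and write $V=V_{[n]}$. Put
\[\mu=\E[\Psi_Xr],\qquad\mu'=\iota^*r-\mu,\qquad\xi=\Psi_Xr-\mu,\qquad\psi=W\xi,\qquad U_m=\sum_{i,l\le m,\ i\ne l}(A_i-\bar\Sigma)\psi_l.\]
The vectors $\xi$ and $\psi$ are centred, and $\E\|\xi\|^2\le\beta\|r\|_2^2\lesssim\rho$. From \eqref{Ecorrected} and $\rho h=n(\mu+\mu')$, we have almost surely
\[V(\bar f_{n,\rho}[y]-h)=\sum_{i\le n}\Psi_i(y_i-h(X_i))-\rho h=\sum_{i\le n}\left(\xi_i-\mu'+A_i\psi_i+A_iW\mu\right).\]
Since $(\rho+n\Sigma)\psi=\xi-\Pi\xi$, we also have, with $O=(n\Sigma-(n-1)\bar\Sigma)W$,
\[V\sum_{i\le n}\psi_i=\sum_{i\le n}\left(\xi_i-\Pi\xi_i-O\xi_i+A_i\psi_i\right)+U_n.\]
The terms $A_i\psi_i$ cancel on subtraction; this is the purpose of the correction $B$. We are left with
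\begin{equation}\label{Edecomposition}
\bar f_{n,\rho}[y]-h=u_{[n]}+\sum_{i\le n}\psi_i-V^{-1}U_n,
\end{equation}
where $u_{[n]}$ is formed as in Section \ref{SSmaximal} from
\[s=\Psi_X^*W\mu,\qquad\sqrt{\rho_Q}\,\chi=\Pi\xi+O\xi-\mu'.\]

\emph{First term.} As $\mu=\iota^*(r\one_{\kappa\le\beta})$ and $\|W\iota^*\|_{\rm op}\le(n\rho)^{-1/2}$, we have $\|s\|^2\lesssim1/N\le\eta$. By \eqref{Etruncation}, the Cauchy--Schwarz inequality, (c) and (d),
\[\|O\|_{\rm op}\le\frac1n+\frac{2\pi_k\beta}{\rho}\lesssim\eta,\qquad\|\mu'\|^2\le\frac{\pi_k\beta}{N}\|r\|_2^2\lesssim\frac{\eta\rho}{N}.\]
Since $B$ acts pointwise by positive operators, \eqref{Ecorrected} gives $\|r(Z)\|\le\|y(Z)-h(X)\|$ almost surely. By (b), $\beta\|h\|^2=(n\beta/\rho)\lambda\|h\|^2\lesssim\eta N$. Hence $\|\Psi_Xr\|^2\le2\beta(\eta N+\beta\|h\|^2)\lesssim\rho\eta N$, and so $\|\xi\|^2\lesssim\rho\eta N$ almost surely. Together with (a), these estimates show that
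\[\|\chi\|^2\lesssim\eta N\text{ almost surely},\qquad\E\|\chi\|^2\lesssim\eta,\qquad\|\E\chi\|^2\lesssim\eta/N.\]
As $n+q\le3N$, Lemma \ref{Lsums} with $\sigma^2=C\eta N$ yields $\|\cE([n+q])\|_{L^q}\lesssim q^2\eta N$. Lemma \ref{Lmoments} and Markov's inequality then give $P(\|u_{[n]}\|_2>\delta/6)\le(Cq^6\eta)^q$.

\emph{Second term.} For $\gamma\ge0$ outside $(\lambda/\Gamma,\lambda\Gamma]$, we have $\gamma/(\rho+n\gamma)^2\le1/(n\rho\Gamma)$. Therefore
\[\E\|\Sigma^{1/2}\psi\|^2\le\frac{\E\|\xi\|^2}{n\rho\Gamma}\lesssim\frac1{N\Gamma},\qquad\text{and so}\qquad\E\Big\|\sum_{i\le n}\psi_i\Big\|_2^2\lesssim\frac1\Gamma.\]

\emph{Third term.} The vectors $(A_i-\bar\Sigma)\psi_l+(A_l-\bar\Sigma)\psi_i$, $i<l$, have mean zero given either $Z_i$ or $Z_l$, so they are orthogonal. Also,
\[\E\|(A_1-\bar\Sigma)\psi_2\|^2\le\E\|A_1\psi_2\|^2\le\beta\,\E\|\Sigma^{1/2}\psi\|^2\lesssim\frac{\rho}{N\Gamma}.\]
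Thus $\E\|U_{n+1}-U_n\|^2\lesssim\rho/\Gamma$, and $\E\|U_m\|^2\lesssim N\rho/\Gamma$ for $m\in\{n,n+1\}$. For these $m$, let $w_m=V_{[m]}^{-1}U_m$. By \eqref{Ebasic}, $\E\|w_m\|_{[m]}^2\lesssim N/\Gamma$, so exchangeability gives $\E\|\Psi_{n+1}^*w_{n+1}\|^2\lesssim1/\Gamma$. Applying \eqref{Ebasic} to $V(w_n-w_{n+1})=A_{n+1}w_{n+1}+U_n-U_{n+1}$, we obtain
\[\E\|\Psi_{n+1}^*w_n\|^2\lesssim\E\|\Psi_{n+1}^*w_{n+1}\|^2+\rho^{-1}\E\|U_{n+1}-U_n\|^2\lesssim1/\Gamma.\]
As $w_n$ is independent of $X_{n+1}$, \eqref{Etruncation} now gives $\E\|w_n\|_2^2\lesssim1/\Gamma$. By Chebyshev's inequality, each of the last two terms in \eqref{Edecomposition} exceeds $\delta/6$ in $\|\cdot\|_2$ with probability at most $C/\Gamma$.
\end{proof}

\subsection{Almost Sure Convergence}\label{SSmain}
\begin{proposition}[Estimation Error]\label{Pestimation}
For every $c>0$, almost surely,
\[\lim_{n\to\infty}\ \sup_{\lambda\ge cb_n/n}\|\hat f_{n,\lambda}-f_\lambda\|_2=0.\]
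\end{proposition}
\begin{proof}
Comparing each minimiser with the zero function gives $\lambda\|\hat f_{n,\lambda}\|^2\le\frac1n\sum_{i\le n}\|Y_i\|^2$ and $\lambda\|f_\lambda\|^2\le\E\|Y\|^2$. By the strong law of large numbers, this settles the range $\lambda>n$. For all other $\lambda\ge cb_n/n$ and $n>4$, the pair $(n,n\lambda)$ belongs to a block. We may ignore finitely many blocks, and do so below without further mention.

For each block, let $\eta=\eta_Q$ be the smallest number $2^{-m}$, $m\ge0$, for which $Q$ is $\eta$-good. It exists by Lemma \ref{Lcount} and (d). A block with $\eta_Q=2^{-m}$ is not $2^{-m-1}$-good, so
\begin{equation}\label{Ecount}
\#\{Q:\eta_Q=2^{-m}\}\le\exp\left(C(m+1)^2\right).
\end{equation}
In particular, we may assume that $\eta_Q$ is below any given positive constant. Split the output as
\[Y=y+y'+y'',\qquad y=Y\one_{\|Y\|^2\le\eta N},\qquad y'=Y\one_{\eta N<\|Y\|^2\le N},\qquad y''=Y\one_{\|Y\|^2>N}.\]
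Since $\eta N\ge\sqrt N$ by (d), we may assume $\|y'\|_2,\|y''\|_2\le\delta/2$. By Lemma \ref{Lthin}(ii), we may assume $\|h-f_\lambda[y]\|_2\le\delta/2$ on $Q^+$.

Consider $y$ first. Take $q=\lfloor\eta^{-1/7}\rfloor\le N$ and $\theta=\eta$. Lemmas \ref{Lsums}(i) and \ref{Lmoments}, with $s=y$ and $\chi=0$, give $\bar\Lambda_q[y]\lesssim q^5$. So by Lemmas \ref{Lmaximal} and \ref{Lfixed},
\[P\Big(\sup_Q\Delta_{n,\rho}[y]>4\delta\Big)\lesssim\eta^{-2}\left((Cq^6\eta)^q+e^{-1/\eta}\right)\lesssim\eta^{-2}\exp(-\eta^{-1/7}).\]
By \eqref{Ecount}, the sum of the right-hand side over the blocks is at most $\sum_m4^m\exp(C(m+1)^2-2^{m/7})<\infty$.

Next consider $y'$. The variables $S_i=\|y_i'\|/\sqrt N$ take values in $\{0\}\cup(\sqrt\eta,1]$ and satisfy $N\E[S_1^3]\le\omega_k$. Hence $N\E[S_1^4]\le\omega_k$ and $N\E[S_1]\le\omega_k/\eta$. This time we apply Lemma \ref{Lmoments} with $q=2$, $s=0$ and $\chi=\Psi_Xy'/\sqrt{\rho_Q}$, for which $\cE(I)\le2^{1-j}MN(\sum_{i\in I}S_i)^2$. By \eqref{Erosenthal} and (c),
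\[\bar\Lambda_2[y']^2\lesssim4^{-j}\left(\omega_k+\omega_k^4\eta^{-4}\right)\le4^{-j}\omega_k+2^{-j}\omega_k^3.\]
On $Q^+$, we have $P(\Delta_{n,\rho}[y']>\delta)\le P(\|\bar f_{n,\rho}[y']\|_2>\delta/2)\lesssim\bar\Lambda_2[y']^2$. Lemma \ref{Lmaximal} with $q=2$ and $\theta=\theta_0$ therefore gives
\[P\Big(\sup_Q\Delta_{n,\rho}[y']>4\delta\Big)\lesssim4^{-j}\omega_k+2^{-j}\omega_k^3,\]
which is again summable over the blocks.

Finally, the probability that $\kappa(X_i)>\beta$ or $\|Y_i\|^2>N$ for some $i\le2N$ is at most $2\omega_k$, and this event does not depend on $j$. Outside it, $\hat f_{n,\rho/n}=\bar f_{n,\rho}[y]+\bar f_{n,\rho}[y']$ on $Q$. By the Borel--Cantelli lemma, almost surely, all but finitely many blocks satisfy
\[\sup_Q\|\hat f_{n,\rho/n}-f_{\rho/n}\|_2\le\sup_Q\Delta_{n,\rho}[y]+\sup_Q\Delta_{n,\rho}[y']+\|y''\|_2\le9\delta.\]
Letting $\delta\to0$ along a sequence finishes the proof.
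\end{proof}
\begin{remark}
In \cite[Proposition 3.2]{park}, the estimation error is bounded in the norm of $\cH$, which is the source of the condition $n\lambda_n^2\to\infty$. The bounds of \cite{zhang,mourtada} concern the risk directly, but they control its expectation at a single pair $(n,\lambda)$. Without smoothness of $f^*$ such bounds need not be summable in $n$, even along powers of two. Lemma \ref{Lcount} supplies the missing summability.
\end{remark}
\begin{theorem}[Strong Universal Consistency]\label{Tmain}
Suppose that Assumptions \ref{Avariance} and \ref{Akernel} hold, and that $\iota\cH$ is dense in $L^2(\cX,P_X;\cY)$. Then there is an event of probability one on which, for every positive sequence $(\lambda_n)$ satisfying
\begin{equation}\label{Econdition}
\lambda_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{n\lambda_n}{b_n}>0,
\end{equation}
we have $R(\hat f_{n,\lambda_n})\to R(f^*)$. In particular, this convergence holds almost surely for any data-dependent sequence that satisfies \eqref{Econdition} almost surely.
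\end{theorem}
\begin{proof}
Intersect the events of Proposition \ref{Pestimation} over $c=1,\frac12,\frac13,\dots$. On the intersection, \eqref{Econdition} implies $\|\hat f_{n,\lambda_n}-f_{\lambda_n}\|_2\to0$. By denseness and Proposition \ref{Papprox}, $\|f_{\lambda_n}-f^*\|_2\to0$ as well.
\end{proof}

\subsection{Necessity of the Threshold}\label{SSnecessity}
A particular problem may tolerate smaller parameters than \eqref{Econdition} allows. Over the class of problems covered by Theorem \ref{Tmain}, however, the condition cannot be weakened, even for bounded noiseless outputs and convergence in probability.
\begin{theorem}\label{Tnecessity}
Let $\cY\ne\{0\}$, let $(b_n)$ be positive and non-decreasing, and let $(\lambda_n)$ be a deterministic positive sequence violating \eqref{Econdition}. Then there are a countable set $\cX$, a kernel and a distribution such that \eqref{Etail} holds, $\iota\cH$ is dense in $L^2(\cX,P_X;\cY)$, $Y=f^*(X)$ and $\|Y\|\le1$, but $R(\hat f_{n,\lambda_n})$ does not converge to $R(f^*)$ in probability.
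\end{theorem}
\begin{proof}
Fix a unit vector $y_0\in\cY$. If $\lambda_n\not\to0$, take a one-point $\cX$, $K=\Id$ and $Y=y_0$. The excess risk is then $\lambda_n^2/(1+\lambda_n)^2$.

Otherwise $\lambda_n\to0$ and $\liminf n\lambda_n/b_n=0$. Replacing $b_n$ by $\min\{b_n,n\}$ preserves this and strengthens \eqref{Etail}, so we may assume $b_n\le n$. For $m\ge1$ let $\nu_m=2^{-m-2}$, and choose increasing integers $n_m$ with
\[n_m\nu_m\ge m,\qquad\lambda_{n_m}\le\nu_mb_1,\qquad n_m\lambda_{n_m}/b_{n_m}\le\nu_m^2/m.\]
Let $\cX$ consist of points $x_m$ of mass $\nu_m$, points $x_m'$ of mass $\nu_m/n_m$, and a point $x_0$ carrying the remaining mass. Set $Y=y_0$ at the points $x_m$, $m\ge1$, and $Y=0$ elsewhere. For orthonormal vectors $e_0,e_m,e_m'$, let $K(x,x')=\langle\phi(x),\phi(x')\rangle\Id$, where
\[\phi(x_0)=\sqrt{b_1}\,e_0,\qquad\phi(x_m)=\sqrt{\lambda_{n_m}/\nu_m}\,e_m,\qquad\phi(x_m')=\sqrt{b_{n_m}/2}\,(e_m+e_m').\]
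Then $\kappa(x_m')=b_{n_m}\le n_m$ and $\kappa\le b_1$ elsewhere. So $\E[\kappa(X)]<\infty$ and $\sum_nP(\kappa(X)>b_n)\le\sum_m\nu_m<\infty$. The kernel is block diagonal with invertible blocks, so $\cH$ contains all finitely supported functions and is dense.

Let $n=n_m$. With probability at least $1-\nu_m-4/m$, the point $x_m'$ is absent from the sample and $x_m$ occurs $t\ge n\nu_m/2$ times. On this event, $\hat f_{n,\lambda_n}$ agrees on $\{x_m,x_m'\}$ with a multiple of $K(\cdot,x_m)y_0$, and
\[\hat f_{n,\lambda_n}(x_m)=\frac{t}{t+n\nu_m}\,y_0,\qquad\hat f_{n,\lambda_n}(x_m')=\sqrt{\frac{b_n\nu_m}{2\lambda_n}}\,\hat f_{n,\lambda_n}(x_m).\]
Since $t/(t+n\nu_m)\ge\frac13$, the point $x_m'$ alone contributes at least $\nu_m^2b_n/(18n\lambda_n)\ge m/18$ to the excess risk. So the excess risk tends to infinity in probability along $(n_m)$.
\end{proof}
\begin{corollary}
Let $1\le p\le\infty$ and $\cY\ne\{0\}$. Consider all input spaces, kernels and distributions for which $\E\|Y\|^2<\infty$, $\|K(X,X)\|_{\rm op}\in L^p$ and $\iota\cH$ is dense in $L^2(\cX,P_X;\cY)$. For a deterministic positive sequence $(\lambda_n)$, the following are equivalent:
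\begin{enumerate}[(i)]
\item $R(\hat f_{n,\lambda_n})\to R(f^*)$ in probability for every such problem;
\item $R(\hat f_{n,\lambda_n})\to R(f^*)$ almost surely for every such problem;
\item $\lambda_n\to0$ and $\liminf n^{1-1/p}\lambda_n>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $b_n=n^{1/p}$. Clearly (ii) implies (i), and (i) implies (iii) by Theorem \ref{Tnecessity}. For $p>1$, (iii) implies (ii) by Theorem \ref{Tmain}. For $p=1$, no sequence satisfies (iii).
\end{proof}

\appendix
\section{Covering Numbers for Monotone Families of Operators}\label{Scovering}
Here we prove the facts about operators between Hilbert spaces that were used in Lemma \ref{Lthin}. Throughout, $\epsilon$ ranges over $(0,1]$.
\begin{definition}
A \emph{chain} is a totally ordered family of self-adjoint operators $F$ with $0\le F\le\Id$. A family $\mathcal{F}$ of operators is \emph{tame} if there is a constant $C_0$ such that its members have norm at most $C_0$ and, for every unit vector $v$, the set $\{Fv:F\in\mathcal{F}\}$ has an $\epsilon$-net of size at most $(2/\epsilon)^{C_0}$. A set of vectors is \emph{thin} if, for some $C_0$, it has $\epsilon$-nets of size at most $\exp(C_0\log^2(2/\epsilon))$.
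\end{definition}
Subsets, finite unions, sums and differences of thin sets are thin.
\begin{lemma}\label{Ltame}
\begin{enumerate}[(i)]
\item Chains and single bounded operators are tame. The family of all sums, or of all products, of a member of one tame family with a member of another is tame.
\item If $\mathcal{F}$ is tame and $\cV$ is thin, then $\{Fv:F\in\mathcal{F},v\in\cV\}$ is thin.
\item If, moreover, the members of $\mathcal{F}$ are positive self-adjoint operators, then $\{(\Id+F)^{-1}v:F\in\mathcal{F},v\in\cV\}$ is thin.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $F\ge F'$ belong to a chain, then $0\le F-F'\le\Id$, so $\|Fv-F'v\|^2\le\langle Fv,v\rangle-\langle F'v,v\rangle$. For a unit vector $v$, grouping the operators by the value of $\langle Fv,v\rangle\in[0,1]$ gives an $\epsilon$-net of size at most $\lceil\epsilon^{-2}\rceil$. A single operator is trivially tame. For sums, add the two nets. For products, cover the images of $v$ under the first family, and then cover the images of each net point under the second. In both cases the sizes multiply and the radius changes by a constant factor.

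(ii) Cover the images of each point in a net of $\cV$, as for products.

(iii) The operators $(\Id+F)^{-1}$ are contractions. After taking a net of $\cV$, it therefore suffices to treat a single $v$, with constants that are uniform over bounded sets. If $0\le F\le C_0$, the operators $\tilde F=(C_0-F)/(1+C_0)$ form a tame family with norms at most $C_0/(1+C_0)<1$, and
\[(\Id+F)^{-1}v=\frac1{1+C_0}\sum_{l\ge0}\tilde F^lv.\]
Stopping the series at $l=m=\lceil C\log(2/\epsilon)\rceil$ causes an error of at most $\epsilon$. The partial sum lies in $\cV_m$, where $\cV_0=\{v\}$ and $\cV_{l+1}=\{v+\tilde Fw:F\in\mathcal{F},w\in\cV_l\}$. All these sets lie in the ball of radius $(1+C_0)\|v\|$. Since the $\tilde F$ are contractions and form a tame family, an $(l\epsilon/m)$-net of $\cV_l$ yields an $((l+1)\epsilon/m)$-net of $\cV_{l+1}$ that is at most $(2m/\epsilon)^C$ times as large. Hence $\cV_m$ has an $\epsilon$-net of size at most $(2m/\epsilon)^{Cm}\le\exp(C'\log^2(2/\epsilon))$.
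\end{proof}
\end{document}
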